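# A Short Proof of the Decomposition Theorem for a Two-Period Chance-Constrained Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the decomposition theorem of Kress, Penn and Polukarov. The theorem states that their two-period chance-constrained inventory problem, with non-negative unit costs and free transshipment, is solved by optimizing the two periods in turn. The proof is a direct exchange argument and needs no auxiliary lemma. We also prove briefly their other theorem: the minmax multidimensional knapsack problem (MKP) is NP-hard, and their algorithm solves it in $O(n^k)$ operations in addition to the cost of sorting the input. Here $n$ is the dimension and $k$ bounds the number of scenarios that may be discarded.

**Keywords:** chance constraints; recourse; decomposition; exchange argument; knapsack problem

## 1. INTRODUCTION

We present a simpler proof of the decomposition theorem of Kress, Penn and Polukarov [5, Theorem 5.1]. In their model, supplies are placed at several demand points and at a depot before a two-day operation. They may be redistributed at no cost between the two days, and each day's demand must be met with a prescribed probability. The theorem says that one may first minimize the stock for day 1, then minimize the additional stock for day 2, and keep the latter wherever it is cheaper. This reduces the model to instances of the *minmax multidimensional knapsack problem* (MKP).

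The only earlier proof that we know is the original one. It begins with a lemma [5, Lemma A1] that determines how the optimal second-period value varies with the first-period allocation. The lemma is proved by splitting the second period into one MKP per scenario, arguing by contradiction for each, and reversing the roles of the two allocations. The first part of the theorem is then derived in three cases, according to which depot inventories vanish.

Our proof compares an arbitrary feasible solution directly with the sequential one. A single exchange shows that the sequential solution uses the least total stock, and each part of the theorem follows in one line. The lemma, the splitting into MKPs and the three cases all disappear. The idea of offsetting a change in the allocation by a change in the shipments is not ours: it underlies the lemma in [5]. Reasoning with total stock goes back to Clark and Scarf [2], and Federgruen and Zipkin [3] allow negative shipments so that only the total matters. Our contribution is the shorter route from this idea to the theorem.

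Among related works, Avital [1] studies a two-period model for naval missile inventories. Luedtke et al. [7] show that the single-period problem is NP-hard even with equally likely scenarios, and develop strong integer formulations for it. Küçükyavuz and Jiang [6] survey later methods.

For completeness we also treat the other theorem of [5], Theorem 4.3, on the complexity of the MKP. Our reduction specializes the one in [5]. Our search tree uses the $n$-way choices counted there, and gives a three-sentence argument that the search reaches an optimum. Discarding one binding constraint at a time is a standard device; see Matoušek [8].

Section 2 sets the notation and Section 3 deals with the MKP. Section 4 contains the main theorem, whose proof uses nothing from Section 3. Section 5 concludes, and the Appendix derives a formula for the optimal inventories in terms of MKPs.

## 2. SETTING AND NOTATION

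There are $n$ *demand points* (DPs) and one depot. The demand on day 1 is a vector $d^s\in\mathbb R^n_+$ with probability $p_s>0$, where $s$ ranges over a finite set $S^1$. Given $s$, the demand on day 2 is $d^t\in\mathbb R^n_+$ with probability $p_{st}$, where $t$ ranges over a separate finite set $S^2$. The probability thresholds for the two days are $Q_1$ and $Q_2$.

The vector $x$ is the initial allocation to the DPs. The vector $y^s$ gives the shipments from the depot to the DPs after scenario $s$; a negative component is a return to the depot. The amounts bought for the DPs and for the depot are $X$ and $Y$, at unit costs $C_X$ and $C_Y$.

For $v\in\mathbb R^n$ we write $\sigma(v)=\sum_{i=1}^n v_i$. Vector inequalities are componentwise, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones vector.

## 3. THE MKP

Let $a^s\in\mathbb R^n$, $s\in S$, be finitely many vectors with positive weights $p_s$ that sum to 1, and let $0<Q\le1$. For nonempty $R\subseteq S$ put

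$$p(R)=\sum_{s\in R}p_s,\qquad G(R)=\sum_{i=1}^n\max_{s\in R}a^s_i .$$

The set $R$ is *$Q$-feasible* if $p(R)\ge Q$. The MKP asks for a $Q$-feasible set that minimizes $G$.

### 3.1. The Algorithm

The MKP-Algorithm of [5] has two stages. The preliminary stage sorts $S$ by nondecreasing $\sigma(a^s)$, takes the shortest $Q$-feasible initial segment $R_0$, and retains

$$B=\{s\in S:\sigma(a^s)\le G(R_0)\}.$$

Every optimal set $R^*$ lies in $B$, because $\sigma(a^s)\le G(R^*)\le G(R_0)$ for $s\in R^*$.

The main stage forms lists $B_1,\dots,B_n$, where $B_i$ orders $B$ by nonincreasing $a_i^s$. Call $\psi\subseteq B$ *admissible* if it is a union of (possibly empty) initial segments of these lists and $B\setminus\psi$ is $Q$-feasible. The algorithm chooses an inclusion-maximal admissible $\psi$ with the least value of $G(B\setminus\psi)$, and returns $B\setminus\psi$.

### 3.2. Validity and Complexity

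We count arithmetic operations, comparisons and memory accesses, and assume $|S|\ge2$. Let

$$k=\min\left\{\left\lceil\frac{1-Q}{\min_s p_s}\right\rceil,\ |S|\right\}.$$

**THEOREM 3.1** ([5, Theorem 4.3]):

(i) For rational data, it is NP-complete to decide whether some $Q$-feasible $R$ has $G(R)\le K$.

(ii) The MKP-Algorithm returns an optimal set and can be carried out in $O(n|S|\log|S|+n^k)$ operations.

**PROOF:** (i) The set $R$ is a certificate. For hardness we use the NP-complete problem PARTITION [4]: given positive integers $c_1,\dots,c_n$, do some of them sum to half the total? Take $S=\{1,\dots,n\}$, $p_s=c_s/\sum_j c_j$, $a^s=p_se_s$ and $Q=K=1/2$. Then $G(R)=p(R)$, so the two requirements on $R$ say exactly that $p(R)=1/2$.

(ii) For nonempty $R\subseteq B$, let $h_i(R)$ be the first element of $B_i$ that belongs to $R$. Form a tree with root $B$, in which the children of $R$ are the $Q$-feasible sets among $R\setminus\{h_i(R)\}$, $i=1,\dots,n$.

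Fix an optimal set $R^*$, and let $R$ be a deepest node that contains it. Every $h_i(R)$ lies in $R^*$, since otherwise a child of $R$ would contain $R^*$. Hence $G(R)=G(R^*)$, and the tree has an optimal node.

The sets that occur in the tree are exactly the sets $B\setminus\psi$ with $\psi$ admissible. Indeed, each deletion completes an initial segment of a list. Conversely, the segments of an admissible set can be deleted one after another, front to back. Deletions never increase $G$, so a deepest node of minimum value has an inclusion-maximal $\psi$. Thus the algorithm is valid, and it suffices to find such a node.

Constructing $B$ and the lists takes $O(n|S|\log|S|)$ operations. A deleted set has weight at most $1-Q$, so the tree has depth at most $k$. If $k=0$ we return $B$. Otherwise we visit the nodes of depth less than $k$ in depth-first order, recording each by its parent and its deleted element. With doubly linked lists, deleting or restoring an element costs $O(n)$.

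At a node $R$ with $|R|\ge2$, let $g_i\ge0$ be the difference between the $i$th components of the first two remaining vectors in $B_i$. Then

$$G(R\setminus\{s\})=G(R)-\sum_{i:\,h_i(R)=s}g_i,\qquad p(R\setminus\{s\})=p(R)-p_s .$$

One pass over $i=1,\dots,n$ therefore evaluates all the children of $R$, and the nodes of depth $k$ need no visit of their own. For $n\ge2$ there are fewer than $2n^{k-1}$ visits, and for $n=1$ there are at most $|S|$. Each costs $O(n)$. □

The sorting term also appears in the proof in [5], where it is taken to be dominated by $n^k$. It cannot simply be omitted when $|S|$ is unrestricted: equal weights and $Q=1-1/|S|$ give $k=1$, while the algorithm reads $n|S|$ numbers.

## 4. THE TWO-PERIOD MODEL

The variables are $x\in\mathbb Z^n_+$, $y^s\in\mathbb Z^n$, real numbers $X$ and $Y$, and binary variables $\delta_s$ and $\delta_{st}$ that select the scenarios to be satisfied. With a constant $M$, problem (8)–(15) of [5] reads, in vector form,

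$$\min\ C_XX+C_YY \tag{1}$$

subject to, for all $s\in S^1$ and $t\in S^2$,

$$x\ge\delta_sd^s,\qquad \sum_{s'\in S^1}p_{s'}\delta_{s'}\ge Q_1, \tag{2}$$

$$x+y^s\ge d^s+d^t-M(1-\delta_{st})\mathbf 1,\qquad \sum_{t'\in S^2}p_{st'}\delta_{st'}\ge Q_2, \tag{3}$$

$$X\ge\sigma(x),\qquad Y\ge\sigma(y^s),\qquad Y\ge0. \tag{4}$$

A pair $(X,Y)$ is called feasible, or optimal, if it is part of a feasible, or optimal, solution. We assume $C_X,C_Y\ge0$, as is implicit in [5]. A negative cost would make the problem unbounded.

The *period 1 problem* $\Phi_1$ minimizes $\sigma(x)$ subject to (2). For fixed $x$, the *period 2 problem* $\Phi_2(x)$ minimizes $\max_{s\in S^1}\sigma(y^s)$ subject to (3). Its value may be negative.

**THEOREM 4.1** ([5, Theorem 5.1]): Let $C_X,C_Y\ge 0$. Let $\hat x$ be optimal for $\Phi_1$, let $\hat y$ be the optimal value of $\Phi_2(\hat x)$, and put $\hat X=\sigma(\hat x)$ and $\hat Y=\max\{0,\hat y\}$. Then an optimal pair for (1)–(4) is

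(i) $(\hat X,\hat Y)$, when $C_X\ge C_Y$;

(ii) $(\hat X+\hat Y,0)$, when $C_X<C_Y$.

**PROOF:** To *shift* by $u\in\mathbb Z^n$ is to add $u$ to $x$ and subtract $u$ from every $y^s$. A shift preserves each $x+y^s$, and hence preserves (3).

The optimal solutions of $\Phi_1$ and $\Phi_2(\hat x)$ together show that $(\hat X,\hat Y)$ is feasible. Shift this solution by $\hat Ye_1$, which is integral because the shipments are. Since $x$ does not decrease, (2) still holds. The sum $\sigma(x)$ rises by $\hat Y$ and every $\sigma(y^s)$ falls by $\hat Y$, so $(\hat X+\hat Y,0)$ is feasible too.

Now take any feasible solution of (1)–(4). Its $x$ satisfies (2), so $X\ge\sigma(x)\ge\hat X$. Shifting it by $\hat x-x$ gives feasible shipments for $\Phi_2(\hat x)$, so

$$\hat y\ \le\ \max_{s\in S^1}\sigma(y^s+x-\hat x)\ \le\ Y+X-\hat X .$$

The right-hand side is non-negative, so it also bounds $\hat Y$. Thus

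$$X\ge\hat X\qquad\text{and}\qquad X+Y\ge\hat X+\hat Y. \tag{5}$$

In case (i) these inequalities give

$$C_XX+C_YY=(C_X-C_Y)X+C_Y(X+Y)\ \ge\ C_X\hat X+C_Y\hat Y,$$

and in case (ii), since $Y\ge0$,

$$C_XX+C_YY\ \ge\ C_X(X+Y)\ \ge\ C_X(\hat X+\hat Y).$$

Each lower bound is the cost of the stated feasible pair. □

The proof applies to every optimal $\hat x$, and uses neither integrality of the demands nor the size of $M$. It also includes two steps that the proof of part (ii) in [5] leaves to the reader: the feasibility of $(\hat X+\hat Y,0)$ and the minimality of the total $\hat X+\hat Y$.

We next express $\hat X$ and $\hat Y$ through MKPs, for thresholds $Q_1,Q_2\in(0,1]$. Let $\mu$ be the optimal value of the MKP with vectors $d^s$, weights $p_s$ and threshold $Q_1$. For each $s\in S^1$, let $\mu_s$ be the optimal value of the MKP with vectors $d^t$, weights $p_{st}$ and threshold $Q_2$, omitting scenarios of weight zero. The following is an explicit form of [5, Proposition 5.3]. It is not needed for Theorem 4.1, and its proof is in the Appendix.

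**PROPOSITION 4.2:** Suppose that the demands are non-negative integers, $Q_1,Q_2\in(0,1]$, and $M\ge d_i^t$ for all $i$ and all $t\in S^2$. Then

$$\hat X=\mu,\qquad \hat y=\max_{s\in S^1}\{\sigma(d^s)+\mu_s\}-\mu .$$

These $|S^1|+1$ MKPs involve only the given data, so they can be solved independently of one another.

**EXAMPLE:** In the three-DP example of [5, Section 5], the day 1 demands are $(10,20,30)$, $(30,60,20)$ and $(20,50,10)$, with $Q_1=1$. Hence $\mu=120$. The day 2 demands are $(30,10,10)$, $(20,10,50)$ and $(10,10,20)$, with $Q_2=0.7$. Their conditional distributions for $s=1,2,3$ are $(0.7,0.2,0.1)$, $(0.3,0.4,0.3)$ and $(0.2,0.7,0.1)$, which give $\mu_1=50$ and $\mu_2=\mu_3=80$. Therefore

$$\hat y=\max\{60+50,\ 110+80,\ 80+80\}-120=70 .$$

Theorem 4.1 yields the pairs $(120,70)$ and $(190,0)$, in agreement with [5].

## 5. SUMMARY AND CONCLUSIONS

The decomposition theorem comes down to the two inequalities in (5): the sequential solution minimizes both the stock at the DPs and the total stock. The first holds by definition and the second follows from one shift. Neither involves the costs, which explains why only the order of $C_X$ and $C_Y$ matters.

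The chance constraints enter the proof through just two properties. Increasing $x$ preserves the day 1 requirement, and the day 2 requirement depends on $x$ and $y^s$ only through $x+y^s$. The argument does not cover models that forbid returns to the depot or charge for shipments, since a shift may then violate a constraint or incur a cost.

## APPENDIX

**PROOF OF PROPOSITION 4.2:** Fix a selection of day 1 scenarios with probability at least $Q_1$. It is nonempty, and the least $x$ satisfying (2) is the componentwise maximum of the selected demands, a non-negative integer vector. Minimizing over selections gives $\hat X=\mu$.

In $\Phi_2(\hat x)$ substitute $z^s=\hat x+y^s-d^s$, which ranges over $\mathbb Z^n$. The first constraint in (3) becomes

$$z^s\ge d^t-M(1-\delta_{st})\mathbf 1 .$$

Since $Q_2>0$, some $t$ is selected for each $s$, and this forces $z^s\ge0$. The constraints for unselected $t$ are then redundant, because $d^t-M\mathbf 1\le0$. As on day 1, the least value of $\sigma(z^s)$ is therefore $\mu_s$; selecting a scenario of weight zero never helps. Hence the least value of $\sigma(y^s)$ is $\sigma(d^s)+\mu_s-\mu$. The constraints for different $s$ share no variables, so these minima are attained simultaneously, and $\hat y$ is the largest of them. □
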